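# The Capacity of Information Diffusion Kernels on Topic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Covering numbers of information diffusion kernels are studied for mixtures of $d+1$ fixed, linearly independent topics over a vocabulary of $W$ words. Under Dirichlet boundary conditions, a bound of the form given by Lafferty and Lebanon is proved for every such model, with no curvature assumption. Under Neumann conditions, for fixed $d$, diffusion time and sufficiently small accuracy, the worst-case logarithm of the $L^2$ covering number has exact order $W^{\lfloor d/4\rfloor}$. The lower bound also holds in the uniform norm. Thus an $L^2$ bound independent of the vocabulary exists for up to four topics and is impossible for five or more, although hiding the topic can only shrink Fisher distances and volumes. The extremal models have extremely small word probabilities, and this is shown to be necessary.

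## 1 Introduction

A statistical model determines a Riemannian manifold, and heat flow on that manifold determines a kernel. Lafferty and Lebanon [9, 10] introduced these information diffusion kernels and bounded their capacity by combining the method of Guo *et al.* [6] with eigenvalue estimates of Li and Yau [11]. For a $d$-dimensional model of volume $V$ and diffusion time $t$, their bound is

$$\log\mathcal N(\epsilon)=O\!\left(V\,t^{-d/2}\log^{(d+2)/2}(1/\epsilon)\right). \tag{1}$$

It assumes non-negative Ricci curvature, a convex boundary and uniformly bounded eigenfunctions. It is stated for Dirichlet conditions, with a remark that the Neumann case is similar. The authors name weaker curvature assumptions and latent variable models as directions for further work.

The closest later result we know is due to Castillo, Kerkyacharian and Picard [3]. On a doubling space with Gaussian heat kernel estimates, they show that the entropy is comparable to $\log(1/\epsilon)$ times the number of balls of radius $\sqrt{t/\log(1/\epsilon)}$ needed to cover the space. Their constants depend on the space, so the result does not control a whole class of models.

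In this paper we determine how far (1) extends to the basic latent variable model for text, in which a document is a mixture of fixed topics [8]. If the topic of each word were observed, the model would be a multinomial. Hiding the topic decreases the Fisher metric. Both (1) and the formula of [3] therefore suggest that the capacity should be at most of the multinomial order.

This is correct for the Dirichlet kernel. That kernel, however, absorbs heat at the boundary of the simplex, which is where sparse estimates lie. For the reflecting, or Neumann, kernel the suggestion is correct in $L^2$ exactly when there are at most four topics. In general, the largest possible number of eigenvalues below any fixed positive level has order $W^{\lfloor d/4\rfloor}$.

Our lower bound adapts the classical rooms-and-passages mechanism for producing small Neumann eigenvalues; see [7]. Such rooms are easy to build with an arbitrary metric. The issue here is whether the Fisher metric of a mixture can contain them, and how many.

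Section 2 sets up the geometry and treats the Dirichlet kernel. Section 3 proves the upper bound for the Neumann kernel, Section 4 constructs models that attain it, and Section 5 discusses what remains open.

## 2 Topic Geometry and Diffusion Kernels

A *topic model* is a non-negative $W\times(d+1)$ matrix $(a_{yi})$ of rank $d+1\ge2$ whose columns, indexed by $i=0,\dots,d$, sum to one. We discard zero rows. The parameter $\theta$ ranges over the open simplex $M$, and word $y$ has probability $a_y\cdot\theta$. This is a mixture family in the terminology of [1]. Its Fisher metric satisfies

$$g_\theta(v,v)=\sum_y\frac{(a_y\cdot v)^2}{a_y\cdot\theta}\le\sum_i\frac{v_i^2}{\theta_i} \tag{2}$$

by the Cauchy–Schwarz inequality. The right side is the multinomial metric, so the volume $V$ is at most the multinomial volume $V_d$. Throughout, $c$, $C$ and the constants in $\asymp$ are positive and depend only on $d$.

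Consider the form $\int_M|\nabla f|^2\,d\mathrm{vol}$. On the Sobolev space $H^1(M,g)$ it defines the Neumann Laplacian, and on the closure of $C_c^\infty(M)$ it defines the Dirichlet Laplacian. Both spectra will turn out to be discrete. Write $\mu_j$ for the eigenvalues, $\phi_j$ for orthonormal eigenfunctions, and $\nu(\mu)=\#\{j:\mu_j\le\mu\}$. The kernel and its hypothesis class of radius $R$ are

$$K_t(\theta,\theta')=\sum_je^{-t\mu_j}\phi_j(\theta)\phi_j(\theta'),\qquad \mathcal F_t=\Big\{\sum_jw_je^{-t\mu_j/2}\phi_j:\ \|w\|_2\le R\Big\}.$$

### 2.1 Covering Numbers

Let $\mathcal N_2(\epsilon,t)$ and $\mathcal N_\infty(\epsilon,t)$ be the covering numbers of $\mathcal F_t$ in $L^2(\mathrm{vol})$ and in the uniform norm. The supremum over samples of the covering numbers used in [9] lies between $\mathcal N_\infty(2\epsilon,t)$ and $\mathcal N_\infty(\epsilon,t)$. The following standard estimates reduce our problem to counting eigenvalues.

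**Lemma 1.** *If $L=\log(R/\epsilon)\ge1$, then*

$$\tfrac12L\,\nu(L/t)\le\log\mathcal N_2(\epsilon,t)\le3L\,\nu(4L/t). \tag{3}$$

*Also $\mathcal N_\infty(\epsilon,t)\ge\mathcal N_2(\epsilon\sqrt V,t)$. If $K_{t/2}(\theta,\theta)\le D$ for all $\theta$, then $\mathcal N_\infty(\epsilon,t)\le\mathcal N_2(\epsilon/\sqrt D,t/2)$.*

*Proof.* The class contains an $L^2$ ball of radius $Re^{-L/2}$ and dimension $\nu(L/t)$, which gives the lower bound by comparing volumes. Dropping the terms with $\mu_j>4L/t$ costs at most $Re^{-2L}\le\epsilon/2$. What remains has an $\epsilon/2$-cover of size $(1+4e^L)^{\nu(4L/t)}$. The last two claims hold because $\|f\|_2\le\sqrt V\|f\|_\infty$, and because $e^{t\Delta/4}$ maps $\mathcal F_{t/2}$ onto $\mathcal F_t$ with norm at most $\sqrt D$ from $L^2$ to $L^\infty$. $\square$

### 2.2 The Dirichlet Kernel

In place of a curvature bound we use the following case of an inequality of Croke [4].

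**Theorem 1.** *Let $\Omega$ be a compact Riemannian manifold of dimension $d\ge2$ with smooth boundary. Suppose every geodesic from an interior point reaches the boundary and minimizes length until it first does so. Then $\mathrm{area}(\partial\Omega)\ge c\,\mathrm{vol}(\Omega)^{(d-1)/d}$.*

Its hypothesis follows from convexity of the action, a device familiar from optimal transport [2].

**Theorem 2.** *For every topic model and all $t,\mu,\epsilon>0$, the Dirichlet kernel satisfies $K_t(\theta,\theta)\le Ct^{-d/2}$, $\nu(\mu)\le CV\mu^{d/2}$, and*

$$\log\mathcal N_\infty(\epsilon,t)\le C\,V\,t^{-d/2}\log^{(d+2)/2}\!\Big(e+\frac{R}{\epsilon\,t^{d/4}}\Big).$$

*Proof.* The function $(p,v)\mapsto v^2/p$ is convex for $p>0$. By (2), the action $\int_0^1g_\gamma(\dot\gamma,\dot\gamma)$ is therefore convex on the convex set of paths in $M$ with given endpoints. A geodesic is a critical point of the action, hence a global minimizer. Thus every geodesic minimizes length, and in particular it leaves every compact set.

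For $d\ge2$, Theorem 1 now applies to every smooth compact domain in $M$. The coarea formula gives $\|f\|_{d/(d-1)}\le C\|\nabla f\|_1$ on $C_c^\infty(M)$. Applying this to $f^2$ and using Hölder's inequality gives Nash's inequality

$$\|f\|_2^{1+2/d}\le C\|\nabla f\|_2\|f\|_1^{2/d},$$

which implies $K_t\le Ct^{-d/2}$ [5, Section 2.4]. For $d=1$ the manifold is an interval and this bound is classical.

Integrating the diagonal shows that the spectrum is discrete and that $\nu(\mu)\le e\sum_je^{-\mu_j/\mu}\le CV\mu^{d/2}$. Lemma 1 completes the proof. $\square$

## 3 Spectral Bounds for the Neumann Kernel

From now on $K_t$ and $\nu$ refer to Neumann conditions. The vocabulary size will enter only through the next lemma. It is a sparse form of a lemma of Goemans reported by Radzik [12], and we follow that argument.

**Lemma 2.** *Let $\lambda\in\mathbb R^p$ and $q\ge1$. The positive numbers $v\cdot\lambda$ with $v\in\mathbb Z^p$ and $\|v\|_1\le q$ meet $O(p\log 3q)$ of the intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$.*

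*Proof.* If they meet $2l$ intervals, we can choose $v_1,\dots,v_l$ with $v_i\cdot\lambda\ge2v_{i+1}\cdot\lambda>0$. The system

$$v_l\cdot z\ge1,\qquad (v_i-2v_{i+1})\cdot z\ge0\quad(i<l)$$

is then feasible. It therefore has a solution whose nonzero coordinates are determined by a nonsingular square subsystem of equations. Cramer's rule and Hadamard's inequality give $\|z\|_\infty\le(3q)^p$. Hence $2^{l-1}\le v_1\cdot z\le q(3q)^p$. $\square$

**Theorem 3.** *For every topic model with $d+1$ topics and at most $W$ words, the Neumann spectrum is discrete, and for all $\mu\ge1$,*

$$\nu(\mu)\le C\mu^{d/2}\Big(1+\frac W\mu\Big)^{\lfloor d/4\rfloor}. \tag{4}$$

We first replace the manifold near its boundary by a weighted lattice. We then show that only $d/2$ lattice coordinates need to be considered at a time. Finally, we eliminate these in pairs, at the cost of one factor $W$ per pair.

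### 3.1 Reduction to a Lattice

Fix an integer $n\ge4d(d+1)$ and use the coordinates $u_i=\theta_i$, $1\le i\le d$. A *cell* is a product of $d$ intervals of the form $((j-1)^2/n^2,\,j^2/n^2]$, $1\le j\le n$, that meets $\{\theta_0\ge1/(d+1)\}$. On a cell, $\theta_0\ge1/(2d+2)$. Letting each topic in turn play the role of topic $0$, we obtain a cover of $M$ by cells with multiplicity at most $d+1$.

A cell has *type* $b$ if exactly $b$ of its intervals equal $(0,n^{-2}]$. There are at most $Cn^{d-b}$ cells of type $b$.

**Proposition 1.** *For each cell $Q$ of type $b$ there are at most $CW^{\min(\lfloor b/2\rfloor,\lfloor d/4\rfloor)}$ homogeneous linear conditions on bounded $f\in H^1$ under which*

$$\int_Qf^2\,d\mathrm{vol}\le Cn^{-2}\int_Q|\nabla f|^2\,d\mathrm{vol}.$$

*Proof of Theorem 3 from Proposition 1.* The total number of conditions over all cells is at most $Cn^d(1+W/n^2)^{\lfloor d/4\rfloor}$. Together they imply $\|\nabla f\|_2^2\ge cn^2\|f\|_2^2$. Bounded functions are dense in $H^1$. Taking $n\asymp\sqrt\mu$ with $cn^2>\mu$, the min-max principle bounds the rank of the spectral projection onto $[0,\mu]$ by the number of conditions. $\square$

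To prove the proposition, number the coordinates so that the first $b$ range over $(0,n^{-2}]$. Put

$$\ell_y(u)=a_{y0}+\sum_{i=1}^da_{yi}u_i,\qquad G_{ij}(u)=\sum_y\frac{(a_{yi}-a_{y0})(a_{yj}-a_{y0})}{\ell_y(u)}.$$

Then $g\asymp G$ on $Q$. Since the $a_{yi}$ are non-negative and the columns sum to one,

$$G_{ii}(u)\le\frac1{u_i}+1\le\frac2{u_i},\qquad G(u)\preceq G(u')\preceq2G(u)\quad\text{when }u/2\le u'\le u. \tag{5}$$

For $x\in\mathbb Z_+^b$, where $\mathbb Z_+=\{0,1,\dots\}$, let $Q_x$ be the part of $Q$ on which $2^{-x_i-1}<n^2u_i\le2^{-x_i}$ for all $i\le b$. Write $|Q_x|$ for its Lebesgue measure. Evaluating $u$ and $G$ at the upper corner of $Q_x$, define masses, conductances and an energy by

$$m(x)=|Q_x|\sqrt{\det G},\qquad c_i(x)=\frac{m(x)}{n^2u_i^2G_{ii}},\qquad \mathcal D(F)=\sum_x\sum_{i\le b}c_i(x)\big(F(x+e_i)-F(x)\big)^2.$$

Let $F(x)$ be the Lebesgue mean of $f$ over $Q_x$. By (5), the metric is comparable to a constant matrix on $Q_x$ and its neighbors, and each side of $Q_x$ has Fisher length at most $C/n$. Also $(\partial_if)^2\le g_{ii}|\nabla f|^2$. The Poincaré inequality for a box therefore gives

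$$\int_{Q_x}(f-F(x))^2\,d\mathrm{vol}\le Cn^{-2}\int_{Q_x}|\nabla f|^2\,d\mathrm{vol}.$$

Integration in direction $i$ bounds $(F(x+e_i)-F(x))^2$ by $u_i^2$ times the mean of $(\partial_if)^2$ over $Q_x\cup Q_{x+e_i}$. Hence $\mathcal D(F)\le Cn^{-2}\int_Q|\nabla f|^2\,d\mathrm{vol}$. It remains to prove

$$\sum_xm(x)F(x)^2\le C\,\mathcal D(F) \tag{6}$$

for bounded $F$ of finite energy, under the stated number of conditions.

**Lemma 3.** *The lattice has the following properties, where $1_I$ is the indicator vector of $I$.*

*(a) Along any edge, $\log_2m$ and each $\log_2c_i$ change by at most $d+1$. Moreover, $m(x+e_i)\ge m(x)/2$.*

*(b) $c_i(x+je_i)\ge\frac12\,2^{x_i+j/2}\,m(x)$ for all $j\ge0$.*

*(c) $m(x+1_I)\le2^{d/2-|I|}\,m(x)$.*

*(d) $m(x)\,2^{(x_1+\dots+x_b)/2}$ is bounded.*

*Proof.* Parts (a) and (c) follow from (5), and (d) follows from (5) and $\det G\le\prod_iG_{ii}$.

For (b), note that $\det G/G_{ii}$ is the determinant of a Schur complement, so it is monotone in $G$. Thus $m/(u_i\sqrt{G_{ii}})$ does not decrease as $x_i$ increases. At each such step, $u_i\sqrt{G_{ii}}$ shrinks by a factor of at least $\sqrt2$. Hence $c_i(x+je_i)\ge2^{j/2}c_i(x)$. Finally, $c_i(x)\ge\frac122^{x_i}m(x)$ by (5). $\square$

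Part (b) says that a single coordinate meets no bottleneck as it approaches the boundary. Combined with the Cauchy–Schwarz inequality, it gives

$$m(x)\big(F(x+je_i)-F(x)\big)^2\le C\,2^{-x_i}\,\mathcal D_{\rm line}(F)\qquad(0\le j\le\infty), \tag{7}$$

where $\mathcal D_{\rm line}$ is the energy on the lattice line through $x$ in direction $i$. The limit at $j=\infty$ exists because the increments are absolutely summable.

### 3.2 Reduction to Half the Dimension

Let $Z_I$ be the face of $\mathbb Z_+^b$ on which the coordinates outside $I$ vanish. Suppose $|I|>d/2$. For $x\in Z_I$ with $x_i\ge1$ for all $i\in I$, put $x'=x-1_I$. By (c), $m(x)\le2^{-1/2}m(x')$, so

$$m(x)F(x)^2\le\frac5{4\sqrt2}\,m(x')F(x')^2+5\,m(x)\big(F(x)-F(x')\big)^2.$$

By (a) and (b), the last terms sum to at most $C\mathcal D(F)$. All sums are finite by (d), and $5/(4\sqrt2)<1$. Therefore

$$\sum_{Z_I}mF^2\le C\,\mathcal D(F)+C\sum_{i\in I}\ \sum_{Z_{I\setminus\{i\}}}mF^2.$$

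By iteration, it suffices to bound $\sum mF^2$ on the faces of dimension $\min(b,\lfloor d/2\rfloor)$.

### 3.3 Elimination of Pairs

A *$k$-slice* is obtained by fixing all but $k$ coordinates of the lattice. We identify it with $\mathbb Z_+^k$, and write $x_{(1)}\le x_{(2)}\le\cdots$ for its free coordinates in increasing order. A $0$-slice is a point, and is handled by the single condition $F=0$. The next lemma thus completes the proof of (6) and of Proposition 1.

**Lemma 4.** *On each $k$-slice with $k\ge1$ there are at most $CW^{\lfloor k/2\rfloor}$ homogeneous linear conditions on bounded $F$ of finite energy under which*

$$\sum_xm(x)\,2^{x_{(1)}/(2k)}F(x)^2\le C\,\mathcal D(F).$$

*Here both the sum and the energy are restricted to the slice.*

*Proof.* For $k=1$, impose $F(\infty)=0$ and sum (7). For $k\ge2$ we use induction. Set

$$\kappa=\frac1{2k},\qquad\beta=\frac1{4d^3},\qquad\eta=\frac\beta8,\qquad\delta=\frac{\eta}{d(d+1)}.$$

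Let $\tau=\tau(x)=x_{(2)}$, and define

$$\Phi(x)=m(x)\,2^{\kappa x_{(1)}+\eta\tau},\qquad x^+_i=\max(x_i,\lfloor\beta\tau\rfloor).$$

The point $x^+$ differs from $x$ at most in the smallest coordinate, and $\Phi$ is summable by (d). Summing (7) along each line gives

$$\sum_xm(x)2^{\kappa x_{(1)}}F(x)^2\le C\,\mathcal D(F)+2S,\qquad S=\sum_x\Phi(x)F(x^+)^2<\infty. \tag{8}$$

We bound $S$ in three steps.

*Step 1: small oscillation near $x^+$.* Let $B(x)$ be the set of points of the slice within $\ell^\infty$ distance $\delta\tau$ of $x^+$. Let $\omega(x)=\max_{z\in B(x)}|F(z)-F(x^+)|$. We claim that

$$\sum_x\Phi(x)\,\omega(x)^2\le C\,\mathcal D(F). \tag{9}$$

Let $i$ index a smallest coordinate of $x$. By (b) and (a),

$$c_i(x^+)\ge\tfrac12\,2^{(x_i+x_i^+)/2}m(x),\qquad c_j(x^+)\ge\tfrac12\,2^{\tau}m(x^+)\ge\tfrac12\,2^{(1-\beta)\tau}m(x)\quad(j\ne i).$$

Since $\kappa\le1/4$ and $\beta/2=4\eta$, all these conductances are at least $\frac14\Phi(x)2^{3\eta\tau}$. By (a) and the choice of $\delta$, every edge of $B(x)$ has conductance at least $\frac14\Phi(x)2^{2\eta\tau}$.

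Each point of $B(x)$ is joined to $x^+$ by at most $\tau$ edges of $B(x)$. So $\Phi(x)\omega(x)^2$ is at most $4\tau2^{-2\eta\tau}$ times the energy in $B(x)$. For each value of $\tau$, a given edge lies in $B(x)$ for at most $(2\tau+1)^k$ points $x$. Summing over $\tau$ proves (9).

*Step 2: only $O(W)$ scales matter.* Put $x_0=0$. On the slice we can write

$$\ell_y(x)=\sum_{i=0}^k\alpha_{yi}2^{-x_i},\qquad\alpha_{yi}\ge0.$$

Let $\lambda_{yi}=\log_2\alpha_{yi}$ whenever $\alpha_{yi}>0$. Call $\tau$ *exceptional* if $\tau\le\tau_0$, or if $\tau$ is within a factor of two of a positive signed sum of at most $2k$ of the $\lambda_{yi}$. The constant $\tau_0\ge1/\delta$ is chosen below and depends only on $d$. By Lemma 2, the positive exceptional values lie in at most $CW$ dyadic intervals.

Suppose $\tau(x)$ is not exceptional, and put $h=\lfloor\delta\tau\rfloor$. Form a graph on $\{0,\dots,k\}$ by joining $i$ and $j$ when $x_i-x_j$ is at distance at most $h$ from $0$ or from some $\lambda_{yi}-\lambda_{yj}$. Let $J$ be the component of an index whose coordinate equals $\tau$. If $0\in J$, summing along a path would put $\tau$ within $kh\le\tau/2$ of a signed sum of at most $2k$ of the $\lambda_{yi}$. Hence $0\notin J$.

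Now shift $x$ to $x+s1_J$, where $s=\pm h$. No edge of the graph leaves $J$, so the shift stays in $\mathbb Z_+^k$ and preserves the order of the coordinates. It also preserves the order of the terms in each $\ell_y$. Let $i(y)$ index a largest term of $\ell_y(x)$. Then

$$\ell_y(x+s1_J)\le(k+1)\,2^{-s\,\mathbf 1[i(y)\in J]}\,\ell_y(x).$$

By the Cauchy–Binet formula,

$$\det G=\sum_{|Y|=d}\frac{A_Y}{\prod_{y\in Y}\ell_y},$$

where $Y$ ranges over sets of words and the $A_Y\ge0$ do not depend on $x$. Group the terms by $q=\#\{y\in Y:i(y)\in J\}$. One group carries at least a fraction $1/(d+1)$ of the sum at $x$. For that $q$ and both signs of $s$,

$$m(x+s1_J)\ge c\,2^{(q/2-|J|)s}\,m(x).$$

Under the shift, $\tau$ changes by $s$. The value $x_{(1)}$ either changes by $s$ for both signs or stays fixed for both. Thus

$$\Phi(x+s1_J)\ge c\,2^{\gamma s}\,\Phi(x)\qquad\text{for some }\gamma\in\eta+\kappa\mathbb Z.$$

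Since $\eta\le\kappa/2$, we have $|\gamma|\ge\eta$. One of the two shifted points, which we call $x^*$, therefore satisfies $\Phi(x)\le C2^{-\eta\delta\tau}\Phi(x^*)$. Moreover $(x^*)^+\in B(x)$, so

$$\Phi(x)F(x^+)^2\le C\,2^{-\eta\delta\tau}\,\Phi(x^*)F((x^*)^+)^2+2\Phi(x)\omega(x)^2.$$

For each value of $\tau$, at most $2^{k+1}$ points $x$ have the same $x^*$. Choose $\tau_0$ so that $C2^{k+1}\sum_{\tau>\tau_0}2^{-\eta\delta\tau}\le\frac12$. The first terms on the right then sum to at most $S/2$. With (9), this gives

$$S\le C\,\mathcal D(F)+2\sum_{\tau(x)\text{ exceptional}}\Phi(x)F(x^+)^2. \tag{10}$$

*Step 3: fixing two coordinates.* Suppose $\tau(x)$ is exceptional. Choose indices of the two smallest coordinates of $x$. Round these two coordinates of $x^+$ down to multiples of the largest power of two not exceeding $\max(1,\delta\tau)$. The resulting point $z(x)$ lies in $B(x)$. By (9) and (10),

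$$S\le C\,\mathcal D(F)+4\sum_{\tau(x)\text{ exceptional}}\Phi(x)F(z(x))^2.$$

As $\tau$ ranges over a dyadic interval, the two rounded coordinates take at most $C$ values. Fixing them assigns each $z(x)$ to one of at most $CW$ slices of dimension $k-2$. Distinct slices with the same pair of fixed indices are disjoint, so the energies of all these slices sum to at most $k^2\mathcal D(F)$.

If $k=2$, the slices are points, and we require $F$ to vanish on them.

If $k\ge3$, take a point $z$ in one of these slices, and let $\zeta$ be its smallest free coordinate. Every $x$ assigned to $z$ in this slice has $\tau(x)\le\zeta$ and $\|x-z\|_1\le(\beta+2\delta)\zeta$. There are at most $(\zeta+1)^2$ such $x$. By (a), their total weight $\sum\Phi(x)$ is at most

$$(\zeta+1)^2\,2^{[\kappa+\eta+(d+1)(\beta+2\delta)]\zeta}\,m(z)\le C\,2^{\zeta/(2(k-2))}\,m(z).$$

Here we used $\eta+(d+1)(\beta+2\delta)\le\frac1{2d^2}$ and $\frac1{2(k-2)}-\kappa\ge\frac1{d^2}$. Applying the induction hypothesis to each slice gives $S\le C\mathcal D(F)$ under at most $CW\cdot W^{\lfloor(k-2)/2\rfloor}$ conditions. In view of (8), the lemma follows. $\square$

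The proof also shows that large capacity requires very small probabilities.

**Corollary 1.** *If every nonzero $a_{yi}$ is at least $2^{-B}$, where $B\ge2$, then (4) holds with $\log B$ in place of $W$.*

*Proof.* On the faces of Section 3.2 we have $|\lambda_{yi}|\le C(B+\log n)$. The exceptional values, and hence the coordinates fixed in Step 3, obey a bound of the same form. So do the $\lambda_{yi}$ on the resulting slices. Each stage of the induction therefore involves at most $C\log(B+\log n)$ dyadic intervals, and this number replaces $W$. Finally, $1+n^{-2}\log(B+\log n)\le C(1+n^{-2}\log B)$. $\square$

## 4 Examples

We now show that the power of $W$ in Theorem 3 is attained, even by eigenvalues arbitrarily close to zero. The construction starts from a weighted interval.

**Lemma 5.** *Let $P\ge1$ be an integer, $\sigma>0$ and $0<\rho_0<1$. There is a weight*

$$H(s)=\sum_{i=1}^P\frac{\gamma_i}{s+\xi_i},\qquad\gamma_i>0,\quad0<\xi_i<\rho_0,$$

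*and there are nonzero Lipschitz functions $f_1,\dots,f_P\ge0$, supported in non-overlapping closed subintervals of $(0,\rho_0]$, such that*

$$\int s\,f_i'(s)^2H(s)\,ds<\sigma\int f_i(s)^2H(s)\,ds\qquad(1\le i\le P). \tag{11}$$

*Proof.* Suppose $f_1,\dots,f_{i-1}$ are supported in $[\rho,\rho_0]$ and satisfy (11) for the partial sum $H_{i-1}$. Initially $H_0=0$ and $\rho=\rho_0$. The new term is at most $\gamma_i/\rho$ on $[\rho,\rho_0]$. We can therefore fix $\gamma_i$ so small that the earlier strict inequalities persist for every $\xi_i$.

For $\xi_i<\rho/e$ and $T>0$, let $f_i$ equal $1$ on $[\xi_i,\rho/e]$, vanish outside $[\xi_ie^{-T},\rho]$, and be linear in $\log s$ on the two remaining intervals. Then

$$\int s\,f_i'^2H_i\,ds\le H_{i-1}(0)+\frac{e\gamma_i}\rho+\frac{H_i(0)}T,\qquad\int f_i^2H_i\,ds\ge\gamma_i\log\frac\rho{2e\xi_i}.$$

Taking first $\xi_i$ small and then $T$ large gives (11). $\square$

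**Theorem 4.** *For every $d\ge1$, $W\ge d+1$ and $\mu>0$, there is a topic model with $d+1$ topics and at most $W$ words for which*

$$\nu(\mu)\ge c\,W^{\lfloor d/4\rfloor}.$$

*Proof.* Put $r=\lfloor d/4\rfloor$. If $r=0$ or $W\le2d$, the constant eigenfunction of the multinomial suffices. Otherwise let $P=\lfloor(W-d-1)/d\rfloor$, so that $P\ge W/(3d)$.

Apply Lemma 5 with $\rho_0\le1/(2r)$. Multiplying $H$ by a positive constant preserves (11), so we may assume that the numbers $w_i=\gamma_i/\xi_i^2$ sum to $1/(48r)$.

Name the coordinates $\theta_1,\dots,\theta_d$ as $u_j,v_j,z_j,z_j'$ for $j\le r$, and $q_l$ for $l\le d-4r$. Put $s_j=u_j+v_j$. The model has three kinds of words:

1. words with probabilities $u_j/4$, $v_j/4$ and $q_l/4$;
2. for each $i\le P$ and $j\le r$, four words with probabilities $w_i\big(s_j+\xi_i(2\pm z_j)\big)$ and $w_i\big(s_j+\xi_i(2\pm z_j')\big)$;
3. one word carrying the remaining probability.

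The first two kinds each have total probability at most $1/4$. Every probability is affine and non-negative on the closed simplex, so it has the form $a_y\cdot\theta$ with $a_y\ge0$. The number of words is at most $dP+d+1\le W$.

A pair of words of the second kind contributes to the Fisher metric the term

$$\sum_\pm\frac{w_i(ds_j\pm\xi_i\,dz_j)^2}{s_j+\xi_i(2\pm z_j)}\asymp\frac{w_i\,ds_j^2+\gamma_i\,dz_j^2}{s_j+\xi_i}.$$

The $ds_j^2$ terms on the right sum to at most $ds_j^2/s_j\le du_j^2/u_j+dv_j^2/v_j$. The probability of the last word is at least $1/2$, and it depends only on the $s_j$ and $q_l$, with bounded coefficients. Consequently

$$g\asymp\sum_{j\le r}\Big(\frac{du_j^2}{u_j}+\frac{dv_j^2}{v_j}+H(s_j)\big(dz_j^2+dz_j'^2\big)\Big)+\sum_l\frac{dq_l^2}{q_l}. \tag{12}$$

In particular $g$ is positive definite, so the topics are linearly independent.

Consider the $P^r$ functions $\prod_{j\le r}f_{i_j}(s_j)$, whose supports do not overlap. For the metric on the right of (12), the gradients of the $s_j$ are orthogonal and $|\nabla s_j|^2=s_j$. The measure $du_j\,dv_j/\sqrt{u_jv_j}$ pushes forward to $\pi\,ds_j$.

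On these supports $\sum_js_j\le1/2$, so integrating out the coordinates $z_j,z_j',q_l$ contributes a factor between two positive constants. The volume measure therefore pushes forward to a measure comparable to $\prod_jH(s_j)\,ds_j$.

By (11), each product has Rayleigh quotient at most $C\sigma$, and so does every linear combination. Taking $C\sigma\le\mu$ gives $\nu(\mu)\ge P^r$. $\square$

Combining the two spectral theorems gives our main conclusion.

**Theorem 5.** *Let $W\ge d+1$, $t>0$, $L=\log(R/\epsilon)\ge1$ and $\mu=1+L/t$. With the supremum taken over topic models with $d+1$ topics and at most $W$ words, the Neumann kernel satisfies*

$$c\,L\Big(\mu^{d/2}+W^{\lfloor d/4\rfloor}\Big)\le\sup\,\log\mathcal N_2(\epsilon,t)\le C\,L\,\mu^{d/2}\Big(1+\frac W\mu\Big)^{\lfloor d/4\rfloor}. \tag{13}$$

*The lower bound also holds for $\sup\log\mathcal N_\infty(\epsilon/\sqrt{V_d},t)$.*

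*Proof.* Apply Lemma 1 to Theorems 3 and 4. The term $\mu^{d/2}$ in the lower bound comes from the multinomial. For that model, the constant function and disjoint bump functions in a fixed interior cube give $\nu(L/t)\ge c\mu^{d/2}$. $\square$

For fixed $d$, $t$ and $\epsilon\le R/e$, both sides of (13) have order $W^{\lfloor d/4\rfloor}$. For $d\le3$ they agree, up to constants, throughout the stated range of $W$, $t$ and $\epsilon$.

The large capacity is not removed by normalizing the kernel. Let $\widehat K_t(\theta,\theta')=K_t(\theta,\theta')/\sqrt{K_t(\theta,\theta)K_t(\theta',\theta')}$.

**Corollary 2.** *For all $t,\epsilon>0$ and $P\ge2$, there is a five-topic model on $4P+3$ words with $P$ parameter points such that every two are at Fisher distance at most $\epsilon$ and satisfy $0\le\widehat K_t\le\epsilon$.*

*Proof.* Use the construction above with $d=4$. The test functions are supported in the convex set $\{s_1\le\rho_0\}$. Since $H\le\sum_iw_i\xi_i\le\rho_0$, (12) shows that this set has diameter at most $C\sqrt{\rho_0}$.

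Let $\psi_i\ge0$ be the test functions normalized in $L^2$, and put $\sigma'=t\max_i\|\nabla\psi_i\|_2^2\le Ct\sigma$. From $0\preceq1-e^{t\Delta}\preceq-t\Delta$ we obtain

$$\langle\psi_i,e^{t\Delta}\psi_i\rangle\ge1-\sigma',\qquad\langle\psi_i,e^{t\Delta}\psi_j\rangle\le\sigma'\quad(i\ne j).$$

The integral $Z_i=\int\psi_i(\theta)\sqrt{K_t(\theta,\theta)}\,d\mathrm{vol}$ is finite, because the heat trace is finite by Theorem 3. By the Cauchy–Schwarz inequality for the kernel, $Z_i^2\ge1-\sigma'$.

Draw the points $\theta^i$ independently with densities $\psi_i(\theta)\sqrt{K_t(\theta,\theta)}/Z_i$. For $i\ne j$,

$$E\,\widehat K_t(\theta^i,\theta^j)=\frac{\langle\psi_i,e^{t\Delta}\psi_j\rangle}{Z_iZ_j}\le\frac{\sigma'}{1-\sigma'}.$$

The kernel is non-negative, so some outcome has every off-diagonal value at most $P^2\sigma'/(1-\sigma')$. Now take $\rho_0$ and $\sigma$ small. $\square$

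## 5 Discussion

For topic models, the boundary condition decides whether the bound of [9] extends. With an absorbing boundary, convexity of the Fisher action replaces the curvature hypothesis in every dimension. With a reflecting boundary and five or more topics, no upper bounds on dimension, volume, diameter and the covering numbers of the manifold can control the capacity of the kernel. These quantities are all dominated by their multinomial values, while the capacity is unbounded. This does not contradict [3] or [9], whose results carry additional geometric hypotheses.

Corollary 2 also limits the proposal in [9] to approximate the kernel by a Gaussian function of geodesic distance. On the points constructed there, the normalized approximation is nearly the all-ones matrix, while the normalized Neumann kernel is nearly the identity. No diffusion time makes this approximation accurate uniformly over five-topic models.

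These are worst-case statements. By Corollary 1, when all nonzero word probabilities are at least $p\le1/4$, the excess over the multinomial order is at most a power of $\log\log(1/p)$. The Neumann kernel of a smoothed topic model with a fixed number of topics therefore has nearly multinomial capacity in $L^2$.

Several questions remain. For $d\ge4$, the two sides of (13) do not match when $1\ll\mu\ll W$, and we have not tracked the dependence of the constants on $d$. Our Neumann upper bound is in $L^2$. Passing to the uniform norm through Lemma 1 requires a bound on the diagonal, which must depend on the model because $K_t(\theta,\theta)\ge1/V$. Finally, we have held the topics fixed. When they are parameters too, the word probabilities are no longer affine, and neither the convexity in Theorem 2 nor the monotonicity in (5) is available.

## References

[1] S. Amari and H. Nagaoka. *Methods of Information Geometry*. American Mathematical Society, 2000.

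[2] J.-D. Benamou and Y. Brenier. A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem. *Numerische Mathematik*, 84:375–393, 2000.

[3] I. Castillo, G. Kerkyacharian, and D. Picard. Thomas Bayes' walk on manifolds. *Probability Theory and Related Fields*, 158:665–710, 2014. arXiv:1206.0459.

[4] C. B. Croke. Some isoperimetric inequalities and eigenvalue estimates. *Annales scientifiques de l'École Normale Supérieure*, 13(4):419–435, 1980.

[5] E. B. Davies. *Heat Kernels and Spectral Theory*. Cambridge University Press, 1989.

[6] Y. Guo, P. L. Bartlett, J. Shawe-Taylor, and R. C. Williamson. Covering numbers for support vector machines. *IEEE Transactions on Information Theory*, 48(1), 2002.

[7] R. Hempel, L. A. Seco, and B. Simon. The essential spectrum of Neumann Laplacians on some bounded singular domains. *Journal of Functional Analysis*, 102:448–483, 1991.

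[8] T. Hofmann. Probabilistic latent semantic indexing. In *Proceedings of ACM SIGIR*, 1999.

[9] J. Lafferty and G. Lebanon. Information diffusion kernels. In *Advances in Neural Information Processing Systems*, volume 15, 2002.

[10] J. Lafferty and G. Lebanon. Diffusion kernels on statistical manifolds. *Journal of Machine Learning Research*, 6:129–163, 2005.

[11] P. Li and S.-T. Yau. Estimates of eigenvalues of a compact Riemannian manifold. In *Geometry of the Laplace Operator*, volume 36 of *Proceedings of Symposia in Pure Mathematics*, pages 205–239, 1980.

[12] T. Radzik. Newton's method for fractional combinatorial optimization. In *Proceedings of the 33rd IEEE Symposium on Foundations of Computer Science*, 1992.
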